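\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Sp}{Sp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Fluctuations of Young diagrams for $\Sp_{2n}\times\Sp_{2k}$\\ in characteristic $p>n+k$ and folded lattice paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take the exterior algebra $\bigwedge(\FF^{2n}\otimes\FF^k)$ and choose an indecomposable $\Sp_{2n}$-summand with probability proportional to its dimension. For $\FF=\CC$ its highest weight is the random Young diagram of symplectic skew Howe duality, whose bulk fluctuations follow the discrete sine process.

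We find the bulk fluctuations in characteristic $p>n+k$, where the module need not be semisimple. The tool is a cancellation-free formula for the characters of the simple modules in the duality, obtained by folding non-intersecting paths along a line. When $n,k,p$ grow proportionally, the limit shape is unchanged, but the measure has a transition at $p=4\sqrt{nk}$. Above it the measure merges with that of characteristic zero, and below it the two become singular. Below the transition, the particles near two bulk points with sum $p$ remain dependent at macroscopic distance. Their joint limit is built from the arcs of a double-dimer model, and sine universality fails.
\end{abstract}

\tableofcontents

\section*{Introduction}

Take a uniformly random $n\times 2k$ matrix of zeros and ones. Proctor's algorithm \cite{Pr} turns it into two King tableaux. Their shapes are a Young diagram $\lambda$ in the $n\times k$ rectangle and its transposed complement $\lambda^*$. Write $\chi_\lambda$ and $\chi_{\lambda^*}$ for the Weyl characters of $\Sp_{2n}$ and $\Sp_{2k}$. Then $\lambda$ has the law
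\[
\mu_{n,k}(\lambda)=4^{-nk}\chi_\lambda(1)\chi_{\lambda^*}(1),
\]
which describes a random irreducible component of $\bigwedge(\CC^{2n}\otimes\CC^k)$.

Put $N=n+k$ and identify $\lambda$ with the particle configuration $\{\lambda_i+n-i+1\}\subset\{1,\dots,N\}$. Let $n/N\to\gamma\in(0,1)$. Nazarov, Postnova and Scrimshaw \cite{NPS} found the limit shape. The density of particles near the site $xN$ is
\[
\rho(x)=\frac1\pi\arccos\frac{1-2\gamma}{\sqrt{1-x^2}},\qquad 0<x<x_*=2\sqrt{\gamma(1-\gamma)}.
\]
On $[x_*,1)$ it is $0$ for $\gamma<1/2$ and $1$ for $\gamma>1/2$. Nazarov and Selemenchuk \cite{NS} showed that in the bulk $0<x<x_*$ the local limit is the discrete sine process, with kernel $\sin(\pi\rho(x)(a-b))/\pi(a-b)$. Together with Nikitin they then treated the edges \cite{NNS}.

The duality survives over an algebraically closed field $\FF$ of odd characteristic $p$, although complete reducibility does not. Let $T(\nu)$ be the indecomposable tilting module of $\Sp_{2n}(\FF)$ with highest weight $\nu$. Let $\Delta(\nu^*)$ and $L(\nu^*)$ be the Weyl module and the simple module of $\Sp_{2k}(\FF)$. Adamovich and Rybnikov \cite{AR} proved that $\bigwedge(\FF^{2n}\otimes\FF^k)$ is the direct sum of the modules $T(\nu)$ with multiplicities $\dim L(\nu^*)$. A random summand therefore has the law
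\begin{equation}\label{eq:measure}
\mu^{(p)}_{n,k}(\nu)=4^{-nk}\dim T(\nu)\,\dim L(\nu^*).
\end{equation}
The same measure describes a random composition factor for $\Sp_{2k}$. Weyl's product formula applies to neither dimension in \eqref{eq:measure}, so the route to a determinantal process is lost.

Measures on tilting summands were studied for quantum $\mathfrak{sl}_2$ at roots of unity by Lachowska, Postnova, Reshetikhin and Solovyev \cite{LPRS}. Rostam \cite{Ro} found the limit shape of regularised Plancherel diagrams, which label one distinguished composition factor of a random Specht module. We know of no earlier fluctuation theorem for a measure of the form \eqref{eq:measure} in growing rank.

We work in the regime
\begin{equation}\label{eq:regime}
p>N,\qquad N\to\infty,\qquad n/N\to\gamma\in(0,1),\qquad p/N\to\kappa\in[1,\infty).
\end{equation}
Random subsets of $\ZZ$ are said to converge if their restrictions to every finite set converge in law.

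\begin{thm}[Bulk limit]\label{thm:bulk}
Assume \eqref{eq:regime} and let $B$ be the particle configuration with law $\mu^{(p)}_{n,k}$. Take integers $a_N$ with $a_N/N\to x\in(0,x_*)$, and put $x'=\kappa-x$.
\begin{enumerate}
\item[(a)] If $x'\ge x_*$, then $B-a_N$ converges to the sine process of density $\rho(x)$.
\item[(b)] If $x'<x_*$ and $p-2a_N\to+\infty$, then $(B-a_N,\;p-a_N-B)$ converges to the stationary pair $(\eta,\eta')$ constructed in Section~\ref{sec:limitprocess}. The processes $\eta$ and $\eta'$ have densities $\rho(x)$ and $\rho(x')$, and they are never independent.
\item[(c)] If $\kappa<2x_*$, no subsequence of $B-\frac{p-1}2$ converges to a sine process. If $\gamma<1/2$ and $x_*>1/2$, there is $\varepsilon=\varepsilon(\gamma)>0$ such that $\eta'$ is not a sine process whenever $2x_*-\varepsilon<\kappa<2x_*$ and $\kappa/2\le x'<x_*$.
\end{enumerate}
\end{thm}

\begin{thm}[Limit shape and transition]\label{thm:transition}
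For $p>N$ there is a coupling of $\lambda\sim\mu_{n,k}$ and $\nu\sim\mu^{(p)}_{n,k}$ with $\lambda\subset\nu$, in which the probability that some row or column of $\nu$ exceeds that of $\lambda$ by at least $\ell$ is at most $N3^{-\ell}$. In the regime \eqref{eq:regime},
\[
\big\|\mu^{(p)}_{n,k}-\mu_{n,k}\big\|_{\rm TV}\longrightarrow
\begin{cases}0,&\kappa>2x_*,\\ 1,&\kappa<2x_*,\end{cases}
\qquad
\frac{\dim L(\lambda^*)}{\dim\Delta(\lambda^*)}\overset{\PP}{\longrightarrow}
\begin{cases}1,&\kappa>2x_*,\\ 0,&\kappa<2x_*.\end{cases}
\]
\end{thm}

Thus the limit shape of \cite{NPS} and the Airy edge of \cite{NNS}, which live on scales much larger than $\log N$, carry over to characteristic $p>N$. The critical value $\kappa=2x_*$ means $p\sim4\sqrt{nk}$. It lies inside our range when $7-4\sqrt3<\lim k/n<7+4\sqrt3$.

Both theorems rest on a positive formula for the character of every $L(\nu^*)$ with $p>N$, Theorem~\ref{thm:char}. We draw a King tableau as a family of paths, fold it along the line $a=p/2$, and keep it if all the resulting arcs have the correct orientation. The input from representation theory is the description of tilting characters by Li and Tange \cite{LT}, which determines the simple characters through alternating sums; see also \cite{Ta}. Howe duality was used to compute special families of simple characters by Mathieu and Papadopoulo \cite{MP} and by Foulle \cite{Fo}. Other symplectic families were found by Gilmer and Masbaum \cite{GM}. Exchanging two layers of paths along an arc is a standard device for Temperley--Lieb immanants and double dimers \cite{RS,KW}, and folded dimers are studied in \cite{LRR}.

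Section~\ref{sec:diagrams} contains the character formula and the coupling. In Section~\ref{sec:kraw} we estimate the wrongly oriented arcs with the help of Krawtchouk polynomials. Section~\ref{sec:paths} shows that these arcs are local objects, and Section~\ref{sec:limit} completes the proofs. Open questions are listed in the Conclusion, and the Appendix derives the tilting characters in our notation.

\section{Random diagrams in positive characteristic}\label{sec:diagrams}

From now on $p>N$ is a prime. In particular $p$ is odd.

\subsection{Tilting characters}

We use the duality in the following form \cite{AR,McN}. For diagrams in the $n\times k$ rectangle, the coefficient $d_{\lambda\nu}$ of $\chi_\lambda$ in $\ch T(\nu)$ equals the multiplicity $[\Delta(\lambda^*):L(\nu^*)]$. The dual Cauchy identity then reads
\begin{equation}\label{eq:cauchy}
\prod_{i=1}^n\prod_{r=1}^k(z_i+z_i^{-1}+y_r+y_r^{-1})
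=\sum_\lambda\chi_\lambda(z)\chi_{\lambda^*}(y)
=\sum_\nu\ch T(\nu)(z)\,\ch L(\nu^*)(y).
\end{equation}

Given a configuration $A$, mark each site $1\le i<p/2$ by $\circ$, $-$, $+$ or $\times$, according as $A\cap\{i,p-i\}$ is $\emptyset$, $\{i\}$, $\{p-i\}$ or $\{i,p-i\}$. Read the signs $\pm$ from left to right. Whenever a $+$ is immediately followed by a $-$ among the signs not yet joined, join them by a \emph{cap}. The remaining signs form a word $-\cdots-+\cdots+$. Join its pluses in neighbouring pairs by \emph{curls}, starting from the right. Put
\[
\Theta_A=\sum_{A'}\chi_{A'},
\]
where $A'$ runs over the configurations obtained from $A$ by reversing both signs in some of the caps and curls.

\begin{prop}[Li and Tange \cite{LT}]\label{prop:LT}
For $p>N$ and $\nu$ in the $n\times k$ rectangle, $\ch T(\nu)=\Theta_\nu$.
\end{prop}

\subsection{Folded paths}

Let $X_t=\{a\in\frac t2+\ZZ:\ 0<a\le n+\frac t2\}$. Consider the graph with vertices $(t,a)$, where $0\le t\le2k$ and $a\in X_t$, and with edges $(t,a)\to(t+1,a\pm\frac12)$. Let $\Omega$ be the set of families $\omega$ of $n$ vertex-disjoint paths from time $0$ to time $2k$. Write $A_t$ for the positions at time $t$, so that $A_0=\{1,\dots,n\}$. The diagram with configuration $A_{2k}$ is denoted $\lambda(\omega)$.

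The vacancies $X_t\setminus A_t$ interlace and form a symplectic Gelfand--Tsetlin pattern. So the families with $\lambda(\omega)=\lambda$ are the King tableaux of shape $\lambda^*$. Put $D(A)=\chi_\lambda(1)$ and $M(A)=\chi_{\lambda^*}(1)$, where $A$ is the configuration of $\lambda$. The second tableau in Proctor's algorithm has the law
\begin{equation}\label{eq:P}
\PP(\omega)=4^{-nk}D(A_{2k}).
\end{equation}

Call the line $a=p/2$ the \emph{mirror}, and call the regions $a<p/2$ and $a>p/2$ the \emph{layers} $-$ and $+$. Fold the picture by $a\mapsto\min(a,p-a)$, and put a \emph{dot} wherever a path crosses the mirror. A folded vertex or edge is \emph{simple} if exactly one vertex or edge of $\omega$ lies over it. We join the simple edges into curves by two rules.
\begin{itemize}
\item At a simple vertex, join the incoming edge to the outgoing edge.
\item At a doubly covered vertex, join the two incoming edges if they are distinct, and join the two outgoing edges if they are distinct.
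\end{itemize}
The curves may touch, but they do not cross. They are closed or they end at simple vertices at times $0$ and $2k$. An \emph{arc} is a curve with both ends at time $2k$.

To \emph{switch} an arc, replace every edge of $\omega$ on it by its mirror image. At a simple vertex of the arc both edges move together. At a doubly covered vertex the two joined edges exchange layers. The result is again a family of disjoint paths starting at $A_0$, and it stays in $a>0$ because $p>N$. Hence it belongs to $\Omega$. The folded picture and the dots are unchanged, so the switchings of different arcs are commuting involutions.

Let $a,b\in A_{2k}$ be the particles at the ends of an arc. The arc is \emph{low} if $a+b<p$, or equivalently if its left end has the sign $-$. Its \emph{length} is then $\ell=p-a-b$. Switching it replaces $a,b$ by $p-b=a+\ell$ and $p-a=b+\ell$. A family is \emph{reduced} if it has no low arcs. Switching all low arcs of $\omega$ gives a reduced family, whose diagram we denote $\nu(\omega)$.

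\begin{lemma}\label{lem:planar}
The arcs of a reduced family join exactly the same pairs of sites as the caps and curls of $A_{2k}$.
\end{lemma}

\begin{proof}
Along a curve the layer changes exactly at the dots and at the doubly covered vertices. The latter are the places where the curve reverses its direction in time, and an arc has an odd number of them. So the signs at the ends of an arc of a reduced family are $(+,-)$ if it has an even number of dots, and $(+,+)$ otherwise. Simple vertices at time $0$ belong to the layer $-$. Hence a curve from time $0$ to time $2k$ ends with the sign $+$ only if it has a dot.

A curve with a dot touches the mirror. By planarity, the signs under any arc are joined among themselves by arcs of type $(+,-)$. Also, no curve ending to the left of a curve from time $0$ has a dot. Thus all arcs of type $(+,-)$ are caps. After removing them we see first the ends of the curves from time $0$, of which only the last can be a $+$, and then neighbouring pairs $(+,+)$. These pairs are the curls.
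\end{proof}

\subsection{Characters of simple modules}

Fix $1\le r\le k$. A path \emph{rests} if its positions at times $2r-2$ and $2r$ agree. A \emph{run} is a maximal set of resting paths at consecutive sites. At time $2r-1$, a run of $m$ paths uses all but one of the $m+1$ adjacent midpoints. Number these midpoints $0,\dots,m$ by increasing distance from the mirror, with the layer $-$ first in case of a tie. If the unused midpoint has number $j$, give the run the weight $m-2j$. Let $\wt_r(\omega)$ be the sum of the weights of all runs.

\begin{lemma}\label{lem:weight}
Switching an arc does not change $\wt_r$.
\end{lemma}

\begin{proof}
Let $\delta$ be the distance to the mirror. Sum $2\delta(b)-\delta(a)-\delta(c)$ over all paths, where $a,b,c$ are the positions at times $2r-2,2r-1,2r$, and add $1$ if there is a dot at time $2r-1$. The result $u$ depends only on the folded picture with its dots. Paths that do not rest contribute $0$, counting the dot with its path. A resting path contributes $1$ if it first steps away from the mirror, and $-1$ otherwise. So a run lying on one side of the mirror contributes exactly its weight.

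Suppose that a run of $m$ paths contains both sites $\frac{p\pm1}2$, and that its unused midpoint is at distance $i$ from the mirror. This run contributes $m-2i$ to $u$. Let $m'$ be the number of its paths on the side opposite to the unused midpoint, and put $e=\min(i,m')$. Put $e=0$ if $i=0$ or if there is no such run. Counting the midpoints that precede the unused one gives $\wt_r=u-2e$, with one exception: $\wt_r=u-2e+2$ if $1\le i\le m'$ and the unused midpoint is in the layer $-$.

The number $e$ can be read from the folded picture. It is $0$ unless the mirror vertex at time $2r-1$ is used and has no dot. In that case $e$ is the largest integer such that all folded edges between times $2r-2$ and $2r$ within distance $e$ of the mirror are covered. Indeed, disjointness forces such edges to alternate between the layers. They then come from $e$ resting paths on one side stepping towards the mirror and $e$ resting paths on the other side stepping away.

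Finally, $1\le i\le m'$ holds exactly when $e\ge1$ and the folded midpoint at distance $e$ is simple. In this case the edges just described form a closed curve. Switching an arc does not affect it, so the unused midpoint stays in its layer.
\end{proof}

\begin{thm}[Character formula]\label{thm:char}
Let $p>n+k$. For every $\nu$ in the $n\times k$ rectangle,
\[
\ch L(\nu^*)=\sum_{\substack{\omega\ \mathrm{reduced}\\ \lambda(\omega)=\nu}}y_1^{\wt_1(\omega)}\cdots y_k^{\wt_k(\omega)}.
\]
Under \eqref{eq:P}, the pair $(\lambda(\omega),\nu(\omega))$ has the law $4^{-nk}d_{\lambda\nu}\chi_\lambda(1)\dim L(\nu^*)$. Its marginals are $\mu_{n,k}$ and $\mu^{(p)}_{n,k}$.
\end{thm}

\begin{proof}
By Weyl's formula, the coefficient of $\chi_{A'}$ in $\chi_A\prod_i(z_i+z_i^{-1}+y+y^{-1})$ is the $(A',A)$ minor of the tridiagonal matrix with $y+y^{-1}$ on the diagonal and $1$ next to it. This minor vanishes unless corresponding particles of $A$ and $A'$ differ by at most $1$. In that case it is the product of $y^m+y^{m-2}+\dots+y^{-m}$ over the runs. The midpoints of the other paths are forced, and the runs choose their unused midpoints independently. Hence \eqref{eq:cauchy} equals $\sum_{\omega\in\Omega}y^{\wt(\omega)}\chi_{\lambda(\omega)}(z)$.

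Split $\Omega$ into classes under switching. Each class contains one reduced family $\omega$. By Lemmas~\ref{lem:planar} and~\ref{lem:weight} the class contributes $y^{\wt(\omega)}\Theta_{\lambda(\omega)}$. Proposition~\ref{prop:LT} and the linear independence of tilting characters give the formula. It follows that exactly $d_{\lambda\nu}\dim L(\nu^*)$ families have $\lambda(\omega)=\lambda$ and $\nu(\omega)=\nu$, which gives the joint law.
\end{proof}

For example, let $n=k=2$ and $p=5$. One of the $14$ families ending at $\{1,2\}$ and four of the $16$ families ending at $\{1,3\}$ have a low arc. This recovers the simple $\Sp_4$-modules of dimensions $13$ and $12$.

The theorem also shows how to sample from $\mu^{(p)}_{n,k}$: run Proctor's algorithm, fold the second tableau and switch its low arcs.

\section{Krawtchouk polynomials and low arcs}\label{sec:kraw}

\subsection{Transfer operators}

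Put $K_t=2n+t$, $w_t(a)=2^{-K_t}\binom{K_t}{K_t/2+a}$ and $W_t(A)=\prod_{a\in A}w_t(a)$. For $t\geq 0$ define $S_t:\ell^2(X_t)\to\ell^2(X_{t+1})$ by its nonzero entries
\begin{equation}\label{eq:S}
S_t(a\pm\tfrac12,a)=\frac12\sqrt{\frac{w_t(a)}{w_{t+1}(a\pm\frac12)}}=\sqrt{\frac{K_t/2\pm a+1}{2(K_t+1)}}.
\end{equation}

The elementary symmetric function $e_j$ of $K_t$ independent uniform signs is a polynomial $P^t_j(a)$ in half their sum. It is the Krawtchouk polynomial of degree $j$. It has the parity of $j$ and squared norm $\binom{K_t}j$. Therefore the functions $\phi^t_j=\big(2w_t/\binom{K_t}j\big)^{1/2}P^t_j$ with odd $j\le K_t$ form an orthonormal basis of $\ell^2(X_t)$. The quotients $P_j^{2k}(a)/a$ are the even symplectic polynomials of \cite{NS}, up to scaling, as observed in \cite{NNS}.

Add one more sign and condition on the new sum. By symmetry the conditional mean of $P_j^t$ is $(1-\frac j{K_t+1})P_j^{t+1}$. After normalization this says
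\begin{equation}\label{eq:svd}
S_t\phi^t_j=\Big(1-\frac j{K_t+1}\Big)^{1/2}\phi^{t+1}_j .
\end{equation}

Let $\Psi_t=\phi^t_1\wedge\phi^t_3\wedge\dots\wedge\phi^t_{2n-1}$, and let $\mathcal S_t$ be $\bigwedge^nS_t$ divided by the product of the $n$ largest singular values of $S_t$. By \eqref{eq:svd},
\begin{equation}\label{eq:contraction}
\|\Psi_t\|=1,\qquad\|\mathcal S_t\|=1,\qquad\mathcal S_t\Psi_t=\Psi_{t+1}.
\end{equation}
The entry $\mathcal S_t(A',A)$ is a constant times $\sqrt{W_t(A)/W_{t+1}(A')}$ if the paths can move from $A$ to $A'$, and is zero otherwise.

We omit the index $t$ when $t=2k$. A Vandermonde evaluation and Weyl's dimension formula show that $\Psi(A)$ is a positive constant times $D(A)\sqrt{W(A)}$. Consequently
\begin{equation}\label{eq:chain}
\PP(\omega)=\Psi(A_{2k})\prod_{t=0}^{2k-1}\mathcal S_t(A_{t+1},A_t),
\end{equation}
since both sides are proportional to $D(A_{2k})$ and have total mass one. In particular $\mu_{n,k}(A)=\Psi(A)^2$, and for any two configurations
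\begin{equation}\label{eq:mixed}
4^{-nk}D(A)M(A')=\Psi(A)\Psi(A')\sqrt{W(A')/W(A)}.
\end{equation}

\subsection{Switching estimates}

When $a$ and $p-a$ both lie in $X_t$, put
\[
g_t(a)=\frac12\log\frac{w_t(p-a)}{w_t(a)},\qquad U(t,a)=|g_t(a)|.
\]
These quantities are defined at every vertex of an arc, because the arc can be switched. Since $g_t(p-a)=-g_t(a)$, the function $U$ lives on folded vertices. By convexity of $\artanh$ on $[0,1)$ and the inequality $2p>K_t+1$,
\begin{equation}\label{eq:slope}
g_t(a+1)-g_t(a)=\artanh\frac{2a+1}{K_t+1}+\artanh\frac{2p-2a-1}{K_t+1}\ge2\artanh\frac12=\log3 .
\end{equation}
For a low arc of length $\ell$ this gives $g(a)+g(b)=g(a)-g(a+\ell)\le-\ell\log3$.

\begin{lemma}\label{lem:length}
Fix disjoint pairs $\{a,b\}$ with $a+b<p$ and with total length $\ell$. Let $F$ be the event that each of them is the pair of ends of an arc. If $A$ is a configuration compatible with $F$, and $A'$ is obtained by reflecting these particles, then
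\[
\PP(F,\ A_{2k}=A)\le\Psi(A)\Psi(A')\prod e^{g(a)+g(b)}\le3^{-\ell}\Psi(A)\Psi(A').
\]
If an event $E$ depends only on $A_{2k}$ and is preserved by $A\mapsto A'$, then $\PP(E\cap F)\le3^{-\ell}\PP(E)$.
\end{lemma}

\begin{proof}
Switching maps the families in question injectively to families ending at $A'$. So there are at most $M(A')$ of them, and \eqref{eq:mixed} applies. The last claim follows by the Cauchy--Schwarz inequality.
\end{proof}

This controls the ends of a low arc, but the arc could still reach far into the past. To control its interior we switch only a part of it.

\begin{lemma}\label{lem:interior}
Let $a+b<p$, and let $u$ be a folded vertex at a time $0<s<2k$. The probability that $u$ is simple and lies on an arc with ends $a,b$ is at most
$4\exp(-|U(u)-U(2k,a)|)$.
\end{lemma}

\begin{proof}
The vertex $u$ cuts the arc into two halves. Fix the vertex $(s,c)$ of $\omega$ over $u$. Fix also $\epsilon=1$ or $\epsilon=-1$, according as the half ending at $a$ uses the outgoing or the incoming edge at $u$. This gives at most four cases.

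Switch the half ending at $a$. We obtain an object $\omega'$ consisting of a family on $[0,s]$ from $A_0$ to some set $A^-$, and a family on $[s,2k]$ from some set $A^+$ to $A'$. Here $A'$ is $A=A_{2k}$ with $a$ replaced by $p-a$. The set $A^+$ is $A^-$ with $c$ replaced by $p-c$ if $\epsilon=1$, and with $p-c$ replaced by $c$ if $\epsilon=-1$. The folded picture is unchanged, so $\omega\mapsto\omega'$ is injective.

Let $\mathcal S(\omega')$ be the product of the entries of the operators $\mathcal S_t$ along $\omega'$. The weights $W_t$ telescope, and \eqref{eq:chain} gives
\[
\PP(\omega)=\Psi(A)\,\mathcal S(\omega')\sqrt{\frac{W(A')W_s(A^-)}{W(A)W_s(A^+)}}
=\Psi(A)\,\mathcal S(\omega')\,e^{g(a)-\epsilon g_s(c)}.
\]
Let $\mathcal R$ and $\mathcal R'$ be the partial permutation matrices of the maps $A\mapsto A'$ and $A^-\mapsto A^+$. All entries involved are nonnegative, so by \eqref{eq:contraction}
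\[
\sum_{\omega'}\Psi(A)\,\mathcal S(\omega')\le\langle\mathcal R\Psi,\ \mathcal S_{2k-1}\cdots\mathcal S_s\,\mathcal R'\Psi_s\rangle\le1 .
\]
Thus our case has probability at most $e^{g(a)-\epsilon g_s(c)}$. Switching the other half gives the bound $e^{g(b)+\epsilon g_s(c)}\le e^{-g(a)+\epsilon g_s(c)}$. The smaller of the two is at most $\exp\big(-\big||g(a)|-|g_s(c)|\big|\big)$.
\end{proof}

\section{Asymptotics of the paths}\label{sec:paths}

In this section we assume \eqref{eq:regime}. Near the point $(2k,a_N)$ we use the coordinates $\tau=t-2k\le0$ and $\xi=a-a_N$, and we write $Q_R$ for the box $\max(|\tau|,|\xi|)<R$.

The faces of the graph are the points $(t,y)$ with $y\in\frac{t+1}2+\ZZ$. The height $H(t,y)$ is the number of paths to the right of $y$ at time $t$. As time increases, $H$ grows by $1$ across a right step of a path and drops by $1$ across a left step.

\subsection{The local limit before switching}

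The next lemma is a space-time version of the theorem of \cite{NS}. The limit is the incomplete beta process \cite{OR}, and we follow the spectral projection method of \cite{BO,Go}. Put $\sigma(\varphi)=\frac12(\sqrt{1+x}\,e^{-i\varphi/2}+\sqrt{1-x}\,e^{i\varphi/2})$ and $\rho=\rho(x)$.

\begin{lemma}\label{lem:local}
If $a_N/N\to x\in(0,1)$, the vertices of $\omega$ near $(2k,a_N)$ converge to the determinantal process with kernel
\begin{equation}\label{eq:kernel}
\mathcal K_x(\tau,\xi;\tau',\xi')=\frac1{2\pi}\int_{-\pi}^{\pi}\big(\mathbf 1_{|\varphi|<\pi\rho}-\mathbf 1_{\tau>\tau'}\big)\,\sigma(\varphi)^{\tau-\tau'}e^{i\varphi(\xi-\xi')}\,d\varphi .
\end{equation}
Two such windows are asymptotically independent if their distance tends to infinity.

For $x<x_*$ the paths converge as well, to a family $\omega_x$ that is mixing under shifts in $\xi$. Its left steps have positive density. There is $v=v(x)\ge x\rho/2$ such that the height of $\omega_x$, normalized to vanish next to the origin, satisfies
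\begin{equation}\label{eq:lln}
R^{-1}\max_{Q_R}\big|H-\tfrac v2\tau+\rho\xi\big|\to0\quad\text{in probability as }R\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_t$ be the projection onto the span of $\phi^t_1,\phi_3^t,\dots,\phi^t_{2n-1}$, and put $S_t^-=\Pi_t(S_t^*S_t)^{-1}S_t^*$. By the Eynard--Mehta theorem \cite{BR} and \eqref{eq:svd}, the measure \eqref{eq:chain} is determinantal. The block of its kernel acting from $\ell^2(X_t)$ to $\ell^2(X_s)$ is
\[
\Pi_t\quad(s=t),\qquad S_{s-1}\cdots S_t(\Pi_t-1)\quad(s>t),\qquad S_s^-\cdots S_{t-1}^-\quad(s<t).
\]

Recenter the operators at $a_N$ and extend them by zero. By \eqref{eq:S}, for fixed $\tau$ the operators $S_t$ and $S_t^*$ converge strongly to the Fourier multipliers $\sigma$ and $\bar\sigma$. By \eqref{eq:svd}, $\Pi_t$ is the spectral projection of $S_t^*S_t$ above $1-2n/(K_t+1)$, and this threshold tends to $1-\gamma>0$. The multiplier $|\sigma|^2=\frac12(1+\sqrt{1-x^2}\cos\varphi)$ has no eigenvalues, and it exceeds $1-\gamma$ for $|\varphi|<\pi\rho$. Hence $\Pi_t$ and $S_t^-$ converge strongly to $\mathbf 1_{|\varphi|<\pi\rho}$ and $\sigma^{-1}\mathbf 1_{|\varphi|<\pi\rho}$. This gives \eqref{eq:kernel}. Each column of a block converges in $\ell^2$, so the entries between distant windows tend to zero. This gives independence. Mixing follows from the Riemann--Lebesgue lemma.

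Between two consecutive times the graph is a zigzag line, and the edges of $\omega$ match its occupied vertices. For $x<x_*$ the limit almost surely has vacancies in both directions. So the edges are locally determined by the vertices, and they converge too.

An edge $(t,a)\to(t+1,b)$ is used with probability $S_t(b,a)S_t^-(a,b)$. To see this, differentiate $\log\det[\langle\phi_i^{t+1},S_t\phi_j^t\rangle]$, with odd $i,j<2n$, with respect to $\log S_t(b,a)$. In the limit the densities of left and right steps satisfy
\[
\rho_{\rm left}=\frac1\pi\arg\Big(1+\sqrt{\tfrac{1-x}{1+x}}\,e^{i\pi\rho}\Big)>0,\qquad
v:=\rho_{\rm right}-\rho_{\rm left}=\frac1{2\pi}\int_{-\pi\rho}^{\pi\rho}\frac{x\,d\varphi}{1+\sqrt{1-x^2}\cos\varphi}\ge\frac{x\rho}2 .
\]

The value of $H$ at a face of $Q_R$ is a signed sum of $O(R)$ edge indicators, with mean $\frac v2\tau-\rho\xi+O(1)$. Averaging this sum over $\lceil\varepsilon R\rceil$ consecutive shifts in $\xi$ changes it by $O(\varepsilon R)$, because $H$ is Lipschitz. By the ergodic theorem and translation invariance of \eqref{eq:kernel}, all the averaged indicators approach their means in $L^1$ uniformly. Applying this on an $\varepsilon R$-net of $Q_R$ proves \eqref{eq:lln}.
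\end{proof}

\subsection{The limit process}\label{sec:limitprocess}

Let $0<x\le x'<x_*$ with $x+x'=\kappa$. Take independent families $\omega_x$ and $\omega_{x'}$, and reflect the second by $\xi\mapsto-\xi$. Superimpose them as the layers $-$ and $+$. Their particles at $\tau=0$ are independent sine processes $\zeta$ and $\zeta'$ with densities $\rho=\rho(x)$ and $\rho'=\rho(x')$.

The two rules of Section~\ref{sec:diagrams} produce curves, which are the double-dimer curves of the two corresponding lozenge tilings. An arc is a finite curve with both ends at $\tau=0$. It is low if its left end belongs to $\zeta$. Exchange the two particles at the ends of every low arc. \emph{The resulting pair of configurations is $(\eta,\eta')$.}

To identify this pair with the limit of $\nu(\omega)$, we must show that low arcs do not escape from large boxes.

\begin{lemma}\label{lem:tight}
Assume the hypotheses of Theorem~\ref{thm:bulk}(b). For every fixed $\xi_0$,
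\[
\lim_{R\to\infty}\limsup_{N\to\infty}\ \PP(\text{a low arc ends at the folded site }a_N+\xi_0\text{ and leaves }Q_R)=0 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:length}, arcs of length greater than $\ell_0$ contribute $O(3^{-\ell_0})$. We may therefore fix the coordinates $\xi$ of both ends. Let $a$ be one of the end particles. For fixed $R$ and large $N$, the box does not meet the mirror. We shall show that the arc has to follow the level lines of two transversal functions.

\emph{The two functions.} On folded faces put $G(t,y)=H(t,y)+H(t,p-y)$, up to an additive constant. By \eqref{eq:lln} its linear approximation is
\[
G_0=\tfrac12(v+v')\,\tau+(\rho'-\rho)\,\xi,\qquad v'=v(x').
\]
By \eqref{eq:S}, the function $U-U(2k,a_N)$ converges on every fixed box to
\[
U_0=-\beta\tau-(\alpha+\alpha')\xi,\qquad\alpha=\artanh x,\quad\alpha'=\artanh x',\quad\beta=\frac14\log\frac{1-x^2}{1-x'^2}.
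\]
Here $0\le\beta\le\frac12\int_0^{x'}\frac{y\,dy}{1-y^2}\le\frac12x'\alpha'$. Moreover $\rho'-\rho\le\rho'/2$, since $\rho'\le\rho$ when $\gamma\le1/2$ and $\rho>1/2$ when $\gamma>1/2$. Hence
\[
\tfrac12(v+v')(\alpha+\alpha')-\beta(\rho'-\rho)>\tfrac14x'\rho'\alpha'-\tfrac14x'\alpha'\rho'=0 .
\]
So $G_0$ and $U_0$ are linearly independent. Choose $\delta>0$ with
\begin{equation}\label{eq:transversal}
\max(|G_0|,|U_0|)\ge3\delta\max(|\tau|,|\xi|).
\end{equation}
Suppose the arc leaves $Q_R$, and let $z$ be its first vertex outside the box. Below, ``with high probability'' refers to $N\to\infty$ followed by $R\to\infty$.

\emph{The arc follows $G_0$.} The function $G$ changes by $\pm1$ across a simple edge and does not change across any other edge. It has equal values to the left and to the right of a doubly covered vertex. Therefore the pair of values of $G$ on the two sides of the arc is constant up to $z$. By Lemma~\ref{lem:local}, $|G_0(z)|\le2\delta R$ with high probability.

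\emph{The arc follows $U_0$.} By \eqref{eq:slope}, at each time $U$ decreases towards the mirror by at least $\log3$ per site. Sum the bound of Lemma~\ref{lem:interior} over all folded vertices $u$ with $-R-1\le\tau<0$ and $|U(u)-U(2k,a)|>\delta R$. The sum is $O(Re^{-\delta R})$. So with high probability every simple vertex $u$ of the arc with $\tau\ge-R-1$ satisfies
\begin{equation}\label{eq:Ubound}
|U(u)-U(2k,a)|\le\delta R .
\end{equation}
For the two ends this holds as soon as $R$ is large.

If $z$ is not simple, the arc passes through $z$ along a zigzag between two consecutive times. This zigzag ends at one simple vertex to the left of $z$ and one to the right. Both satisfy \eqref{eq:Ubound}. By monotonicity, the left one bounds $U$ from above at a neighbour of $z$ or at $z$ itself, and the right one bounds it from below. In all cases $|U_0(z)|\le\delta R+O(1)\le2\delta R$.

The bounds on $G_0(z)$ and $U_0(z)$ contradict \eqref{eq:transversal}.
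\end{proof}

\section{Limiting behavior of the diagrams}\label{sec:limit}

We realize $B$ as the configuration of $\nu(\omega)$, by Theorem~\ref{thm:char}. We write $\zeta_\xi$, $\eta_\xi$ and so on for occupation numbers.

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(a)]
By Lemmas~\ref{lem:length} and~\ref{lem:local}, it suffices to exclude low arcs of a fixed length $\ell$ that change a fixed window near $a_N$. Such an arc has an end $b\in A_{2k}$ with $b/N\to x'$, and $b+\ell\le N$ is vacant. For $x'>1$ this is impossible. For $x_*\le x'<1$ its probability tends to zero by Lemma~\ref{lem:local}, because $\rho(x')\in\{0,1\}$. For $x'=1$, formula \eqref{eq:slope} gives $g(b+\ell)-g(b)\to\infty$, and Lemma~\ref{lem:length} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(b)]
\emph{Convergence.} Switching only the low arcs contained in $Q_R$ is a local operation, so it passes to the limit by Lemma~\ref{lem:local}. Now let $R\to\infty$. In the limit model every arc is finite. In the finite model the remaining low arcs are negligible by Lemma~\ref{lem:tight}. This proves convergence to $(\eta,\eta')$, jointly with the ends of the low arcs. In particular, the last bound of Lemma~\ref{lem:length} holds in the limit model for local events $E$.

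\emph{Densities.} Let $Z_\xi$ be the number of low arcs whose ends lie on opposite sides of $\xi+\frac12$. This sequence is stationary and ergodic, and $\EE Z_0\le\sum_\ell\ell3^{-\ell}<\infty$. By construction,
\begin{equation}\label{eq:current}
\zeta_\xi-\eta_\xi=\eta'_\xi-\zeta'_\xi=Z_\xi-Z_{\xi-1}.
\end{equation}
So the densities are $\rho$ and $\rho'$.

We also need $\EE Z_0>0$. If a particle of $\omega_x$ arrives by a left step and its right neighbour is occupied, then that neighbour also arrives by a left step. So with positive probability a particle arrives at $0$ by a left step and the site $1$ is vacant. Independently, with positive probability the reflected second layer has a particle arriving at $1$ by a right step and a vacancy at $0$. These two edges form a low arc.

\emph{The law has changed.} Let $E$ be the event that $\zeta+\zeta'=\eta+\eta'$ vanishes on $[-R,R]$. It has positive probability, because $\rho,\rho'<1$. It is preserved by switching, so Lemma~\ref{lem:length} gives $\EE(Z_0\mid E)\le\sum_{\ell>2R}\ell3^{-\ell}$. Fix $R$ for which this is less than $\EE Z_0$. By the ergodic theorem, the Ces\`aro means of $\EE(Z_m\mid E)$ tend to $\EE Z_0$. By \eqref{eq:current}, for some $m$,
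\[
\EE\Big(\sum_{\xi=1}^m\zeta_\xi\,\Big|\,E\Big)-\EE\Big(\sum_{\xi=1}^m\eta_\xi\,\Big|\,E\Big)=\EE(Z_m-Z_0\mid E)>0 .
\]
Hence $(\eta,\eta')$ and $(\zeta,\zeta')$ have different laws.

\emph{Dependence.} For a finite interval $I$ put $f_\zeta=\EE\prod_{\xi\in I}z_\xi^{\zeta_\xi}$. This polynomial has degree one in each variable. A factorization would split $I$ into two parts with independent occupation numbers. But neighbouring sites have covariance $-\sin^2(\pi\rho)/\pi^2\ne0$. So $f_\zeta$ and $f_{\zeta'}$ are irreducible.

If $\eta$ and $\eta'$ were independent, \eqref{eq:current} would give $f_\eta f_{\eta'}=f_\zeta f_{\zeta'}$. All four polynomials are nonconstant and equal $1$ at $z=1$. Unique factorization and the values of the densities would force $f_\eta=f_\zeta$ and $f_{\eta'}=f_{\zeta'}$ for every $I$. The two pairs would then have the same law, a contradiction.
\end{proof}

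For part (c) we compute one correlation function at low density.

\begin{lemma}\label{lem:dilute}
Fix $\gamma<1/2$ with $x_*>1/2$, and put $q=\frac{1-x_*}{1+x_*}$ and $\theta=\frac{\pi^2}3\rho\rho'^4$. As $x,x'\uparrow x_*$ with $x\le x'$,
\[
\EE\,\eta'_0\eta'_1-\EE\,\zeta'_0\zeta'_1=\Big(\frac{q^2}{(1-q)^2}+o(1)\Big)\,\theta .
\]
\end{lemma}

\begin{proof}
In this limit $\rho,\rho'\to0$. Two given sites at distance $d$ are occupied in $\zeta'$ with probability at most $\pi^2d^2\rho'^4/3$. By independence and Fischer's inequality, each further prescribed particle of $\zeta$ or $\zeta'$ multiplies this bound by $\rho$ or $\rho'$.

\emph{Reduction to three particles.} Suppose that $\eta'_0\eta'_1\ne\zeta'_0\zeta'_1$. Then one or two low arcs have an end in $\{0,1\}$. Let $\ell$ be their total length. Their ends, together with $0$ and $1$, carry at least two particles of $\zeta'$ and one of $\zeta$. This property is preserved by switching these arcs. By Lemma~\ref{lem:length}, each choice of the ends has probability $O(\ell^23^{-\ell}\theta)$, and there are $O(\ell)$ choices. Up to an error $\varepsilon_R\theta$ with $\varepsilon_R\to0$, we may assume that all the ends lie in $I=[-R,R+1]$.

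Fix $R$. A fourth particle in $I$ reduces the probability to $o(\theta)$. Call a family \emph{exceptional} if some low arc has exactly one end in $I$. Its other end is a fourth particle, so by the same use of Lemma~\ref{lem:length} the exceptional families also contribute $o(\theta)$.

An arc cannot enclose just one sign. So two possibilities remain, with $1\le s\le R$.
\begin{itemize}
\item Gain: the signs $+,-,+$ stand at $0,1,1+s$, and the last two are joined.
\item Loss: the signs $-,+,+$ stand at $-s,0,1$, and the first two are joined.
\end{itemize}

\emph{Three particles.} We compute at finite $N$ and let $N\to\infty$ first. Fix $\xi_1<\xi_2<\xi_3$ in $I$, and a configuration $C$ outside the two windows over $I$. Let $A^{(j)}$ consist of $C$, a $-$ at $\xi_j$ and pluses at the other two sites. Let $\delta_j$ be the distance between these pluses.

Let $m_{12}$ and $m_{23}$ count the families ending at $A^{(2)}$ with an arc $(\xi_1,\xi_2)$ and $(\xi_2,\xi_3)$ respectively. By switching, they also count the families with the same arc ending at $A^{(1)}$ and $A^{(3)}$ respectively. By Lemma~\ref{lem:planar}, neighbouring signs $+,-$ are joined unless one of them lies on a low arc. Hence, up to the numbers $e_2,e_3$ of exceptional families ending at $A^{(2)},A^{(3)}$,
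\[
m_{23}=M(A^{(3)}),\qquad m_{12}=M(A^{(2)})-M(A^{(3)}).
\]
These errors are harmless. For $i<j$ we have $W(A^{(j)})\le W(A^{(i)})$, so \eqref{eq:mixed} and the Cauchy--Schwarz inequality give
\[
4^{-nk}\sum_CD(A^{(i)})e_j\le\Big(\sum_C\Psi(A^{(i)})^2\Big)^{1/2}\Big(\sum_C\frac{e_j}{M(A^{(j)})}\Psi(A^{(j)})^2\Big)^{1/2}=o(\theta).
\]

For the main terms, note that $\sqrt{W(A^{(j)})/W(A^{(i)})}$ tends to $e^{-(\alpha+\alpha')(\xi_j-\xi_i)}$, and that $e^{-\alpha-\alpha'}\to q$. The $3\times3$ minor of $\Pi$ on the triples $A^{(i)}\setminus C$ and $A^{(j)}\setminus C$ is the signed sum of $\Psi(A^{(i)})\Psi(A^{(j)})$ over \emph{all} sets $C$ disjoint from both triples. The sets outside the windows have the sign $+$. The other sets involve four particles and contribute $o(\theta)$ by the Cauchy--Schwarz inequality. By Lemma~\ref{lem:local} the minor tends to the product of a $1\times1$ and a $2\times2$ minor of the two sine kernels. By Taylor expansion this product is $(\delta_i\delta_j+o(1))\theta$. Thus
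\[
\lim_{N\to\infty}4^{-nk}\sum_CD(A^{(i)})M(A^{(j)})=\big(\delta_i\delta_j\,q^{\xi_j-\xi_i}+o(1)\big)\theta .
\]

The gain has probability $4^{-nk}\sum_CD(A^{(2)})m_{23}$, which gives $(1+s)q^s\theta$. The loss has probability $4^{-nk}\sum_CD(A^{(1)})m_{12}$, which gives $\big((1+s)q^s-sq^{s+1}\big)\theta$. Summing the difference $sq^{s+1}\theta$ over $s\le R$ and letting $R\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}(c)]
Suppose that $B-\frac{p-1}2$ converges to a sine process along a subsequence. The sine process is mixing. So if $m_N\to\infty$ slowly enough, the windows at $a_N=\frac{p-1}2-m_N$ and $p-a_N$ are asymptotically independent. This contradicts part (b) with $x=x'=\kappa/2$.

In the second statement both $x$ and $x'$ lie in $(x_*-\varepsilon,x_*)$. For small $\varepsilon$, Lemma~\ref{lem:dilute} shows that $\eta'$ differs from the sine process $\zeta'$ of the same density.
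\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Use the coupling of Theorem~\ref{thm:char}. Switching a low arc of length $\ell$ moves two particles to the right and two vacancies to the left, each by $\ell$. So $\lambda\subset\nu$, and rows and columns grow by at most the largest length of a low arc. At most $N/2$ pairs $\{a,b\}$ have a given sum. Lemma~\ref{lem:length} now gives the bound $\frac N2\sum_{\ell'\ge\ell}3^{-\ell'}\le N3^{-\ell}$.

Theorem~\ref{thm:char} also gives $\PP(\nu=\lambda\mid\lambda)=\dim L(\lambda^*)/\dim\Delta(\lambda^*)$, and the total variation distance is at most $\PP(\nu\ne\lambda)$. It remains to show that the distance tends to $1$ for $\kappa<2x_*$, and that $\PP(\nu\ne\lambda)\to0$ for $\kappa>2x_*$.

Let $\kappa<2x_*$, and choose $a_N$ as in Theorem~\ref{thm:bulk}(b). The laws of $(\zeta,\zeta')$ and $(\eta,\eta')$ are ergodic and distinct, hence mutually singular. So there are local events with probability arbitrarily close to $1$ under one law and to $0$ under the other. The distance therefore tends to $1$.

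Let $\kappa>2x_*$. Switching a low arc fills a vacancy in $(p/2,N]$. For $\gamma=1/2$ this interval is eventually empty. Otherwise let $\pi_1$ and $\pi_0$ be the probabilities under $\mu_{n,k}$ that it contains a particle and a vacancy. Lemma~\ref{lem:length} and the Cauchy--Schwarz inequality give $\PP(\nu\ne\lambda)\le N\sqrt{\pi_0\pi_1}$. By \eqref{eq:S} and \eqref{eq:svd},
\[
b_{a-1}\phi_j(a-1)+b_a\phi_j(a+1)=(N-j)\phi_j(a),\qquad b_a=\tfrac12\sqrt{(N-a)(N+a+1)} .
\]
Take $j<2n$ if $\gamma<1/2$, and $j>2n$ if $\gamma>1/2$. Then $|N-j|\ge|N-2n|\sim N\sqrt{1-x_*^2}$. Fix $x_*<x_1<\min(1,\kappa/2)$. For $a\ge x_1N$ the recurrence gives $|\phi_j(a)|\le c\max|\phi_j(a\pm1)|$ with a constant $c<1$. By iteration these functions are exponentially small on $(p/2,N]$. The sum of their squares is the density of particles if $\gamma<1/2$, and of vacancies if $\gamma>1/2$. So $\pi_0\pi_1$ is exponentially small.
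\end{proof}

\section{Conclusion and future work}

For $p>n+k$, the passage from characteristic zero to characteristic $p$ in symplectic skew Howe duality is carried out by switching the low arcs of a folded King tableau. This operation computes the simple characters and samples the modular measure. The low arcs are short, so they leave the limit shape intact. Below $p=4\sqrt{nk}$ they have positive density, and they tie together the fluctuations at mirror points.

The following questions remain open.
\begin{enumerate}
\item \textbf{Smaller primes.} We have not treated $p\le n+k$. The fold can then have more than two layers, and caps and curls no longer suffice. Does the limit shape stay the same whenever $p\to\infty$?
\item \textbf{A single window.} The dependence of $\eta$ and $\eta'$ is proved for all parameters in Theorem~\ref{thm:bulk}(b). That one window alone is not a sine process is proved only in the cases of part (c). We expect it for both $\eta$ and $\eta'$ in general. Closed formulas for their correlation functions are unknown.
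\item \textbf{Symmetric groups.} The modular Plancherel measure weights a simple $S_n$-module by its dimension times that of its projective cover. For $2\sqrt n<p<4\sqrt n$ a typical diagram again involves only two nontrivial layers, and a similar limit should appear.
\end{enumerate}

\section{Appendix}

Our conventions differ from those of \cite{LT}, so we include a proof of Proposition~\ref{prop:LT}. The standard facts used here are in \cite[II.6, II.8.19, II.E]{Ja}. The statement does not involve $k$, so we may take $N=p-1$. We index characters by configurations.

\emph{Upper bound.} We construct a tilting module with character $\Theta_B$. Since $T(B)$ is then one of its summands, $d_{AB}$ is at most the coefficient of $\chi_A$ in $\Theta_B$, which is $0$ or $1$.

By the linkage principle, the Weyl factors of an indecomposable tilting module have the marks $\circ$ and $\times$ at the same sites, and they have the same parity of the number of pluses. Tensoring with $\FF^{2n}$ preserves tilting modules, and on Weyl characters it moves one particle by $\pm1$ in all possible ways. By taking the summand with prescribed positions of $\circ$ and $\times$, we can perform each of the following operations on characters of tilting modules:
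\begin{itemize}
\item move a sign past a neighbouring $\circ$ or $\times$;
\item replace neighbouring marks $\times\,\circ$ by the sum of $+-$ and $-+$;
\item reverse a sign standing at the site $\frac{p-1}2$.
\end{itemize}

Use induction on the number of caps and curls. If there are none, the word of $B$ is $-\cdots-$ or $-\cdots-+$. Then $B$ is minimal in its linkage class, and $\ch T(B)=\chi_B$. If there is a cap, choose an innermost one. The first two operations produce $\Theta_B$ from $\Theta_{B'}$, where $B'$ has $\times\,\circ$ in place of this cap. If there are only curls, move the last sign to the site $\frac{p-1}2$ and reverse it. This reversible operation turns the last curl into a cap, and the previous case applies.

\emph{Lower bound.} Apply Jantzen's sum formula to the Weyl module $\Delta(A^*)$ of $\Sp_{2k}$. The coordinates of its highest weight, shifted by the half-sum of positive roots, are the vacancies of $A$. They are less than $p$. So the only terms come from pairs of vacancies with $c+c'>p$, which are replaced by $p-c'$ and $p-c$.

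Number the signs of $A$ from left to right. A nonzero term reverses the signs with numbers $r<s$, of which the first is a $-$. Reordering the coordinates gives the coefficient $(-1)^{s-r-1}$. Let $F_r$ turn a $+$ with number $r$ into a $-$ and annihilate a $-$. Let $Y_s$ reverse the sign with number $s$. Put
\[
J=\sum_{r<s}(-1)^{s-r-1}F_rY_s .
\]
By the duality, the multiplicity of $L(B^*)$ in the Jantzen sum is the coefficient of $\chi_A$ in $J\ch T(B)$. It involves only the numbers $d_{A'B}$ for diagrams $A'$ with more boxes than $A$.

We compute $J\Theta_B$. The numbers of two joined signs have opposite parity. Consider the terms in which $r$ and $s$ are not joined to each other. If $s$ is joined to some $s'>r$, then $Y_s\Theta_B=Y_{s'}\Theta_B$, so the terms $(r,s)$ and $(r,s')$ cancel. Otherwise $s$ is not joined to anything, or it is the right end of a cap or curl enclosing $r$. Then $r$ is an unjoined $-$, and the term vanishes, or $r$ is joined by a cap to some $r'<s$. In the last case $F_r\Theta_B=F_{r'}\Theta_B$, so the terms $(r,s)$ and $(r',s)$ cancel.

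Only the joined pairs remain. Hence the coefficient of $\chi_A$ in $J\Theta_B$, for $\chi_A$ occurring in $\Theta_B$, is the number of caps and curls reversed in passing from $B$ to $A$. It is positive for $A\ne B$. Descending induction on the number of boxes of $A$ now gives $d_{AB}\ge1$ for all these $A$. Together with the upper bound, this proves $\ch T(B)=\Theta_B$.\qed

\end{document}
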